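\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{float,algorithm,algpseudocode}
\usepackage[margin=2.5cm]{geometry}
\usepackage{parskip}
\usepackage[colorlinks=true]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\low}{low}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{\textbf{Limit Laws for the Time to Compute All Eigenvalues\\
of a Random Matrix with Smooth Entries:\\
Subspace Iteration, Unshifted QR and the Toda Flow}}
\author{Claude}
\date{Autonomous unpublished manuscript}

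\begin{document}
\maketitle

\begin{abstract}
We determine how long subspace iteration with \(n\) columns, and hence the unshifted QR algorithm, runs before all of its entries have converged. The input is an \(n\times n\) random matrix with independent entries, up to symmetry. The normalized entries have finite moments and a density \(e^{-V}\) with \(V''\) bounded above. Let \(T\) be the first time at which the strictly lower triangular part of the iterate has norm at most \(\varepsilon\), and suppose that \(\log(1/\varepsilon)/\log n\to\infty\). We prove that \(\Prob(T\le xn^2\log(1/\varepsilon))\) tends to \(\exp(-2/(\pi^2x))\) for both real and complex Wigner matrices, and to \(\exp(-1/x)\) for non-Hermitian complex matrices with i.i.d.\ real and imaginary parts. For Wigner matrices the bound on \(V''\) may be as large as \(o(n)\), and with a Gaussian initial block it suffices that \(\varepsilon\le n^{-a_0}\) for an absolute constant \(a_0\). For the Toda flow on the same Wigner matrices and \(\varepsilon\le n^{-a_0}\), we obtain explicit Fr\'echet limits, with \(n^2\) replaced by \(n^{3/2}\) in the real case and \(n^{4/3}\) in the complex case. The main new ingredients are Poisson limit theorems for the smallest gaps between the moduli of the eigenvalues. Discrete entry distributions are covered only after smoothing.
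\end{abstract}

\section{Introduction}

Subspace iteration multiplies a block of vectors by a matrix and restores orthonormality after each multiplication. With a square block it computes a complete Schur form, and when started from the identity it is the unshifted QR algorithm. Write \(\low(\cdot)\) for the strictly lower triangular part of a matrix. With a stopping test, the method reads as follows.

\begin{algorithm}[H]
\caption{Subspace iteration with \(n\) columns (the QR algorithm if \(X=I\))}\label{alg}
\begin{algorithmic}[1]
\Require \(A\in\mathbb{C}^{n\times n}\), invertible \(X\in\mathbb{C}^{n\times n}\), \(\varepsilon\in(0,1)\)
\State \(Q_0R_0=X\)
\For{\(k=0,1,2,\dots\)}
\State \(A_k=Q_k^*AQ_k\); if \(\|\low(A_k)\|_F\le\varepsilon\), stop with \(T=k\)
\State \(Q_{k+1}R_{k+1}=AQ_k\)
\EndFor
\end{algorithmic}
\end{algorithm}

Suppose that \(|\lambda_1|>\dots>|\lambda_n|>0\). For fixed \(A\) and generic \(X\), Zhao \cite{Zhao} found the asymptotics of every entry of \(Q_k\) in the Schur basis. For \(i>j\), the entries \((i,j)\) and \((j,i)\) decay like \(|\lambda_i/\lambda_j|^k\), with coefficients read off from an LU factorization. The entries therefore finish at very different times. How long must one wait for the last of them when \(n\) is large?

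The same question arises in continuous time. For Hermitian \(A\), the Toda flow is
\[
A_t=Q_t^*AQ_t,\qquad Q_tR_t=e^{tA},\qquad t\ge0;
\]
see \cite{Symes,DNT}. Its halting time \(T\) is the first \(t\) with \(\|\low(A_t)\|_F\le\varepsilon\).

Earlier work approaches the question from three directions.

For a fixed matrix, the LU argument for convergence goes back to Wilkinson \cite{Wilkinson}, and \cite{Zhao} makes it exact entry by entry. These results identify the smallest gap between consecutive moduli as the bottleneck. They do not say how small this gap is.

For random matrices, Pfrang, Deift and Menon \cite{PDM} asked how long it takes to compute the eigenvalues. Their experiments on the QR and Toda algorithms indicate universal fluctuations, but follow each algorithm only until its first deflation. Deift and Trogdon proved universality of the time needed to split off one extreme eigenvalue. They did so for the Toda flow on Wigner and invariant ensembles \cite{DT1}, and for the QR algorithm on positive definite sample covariance matrices \cite{DT2}. These times are governed by a single gap at a spectral edge.

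For the smallest gap between eigenvalues, limit laws were proved for the GUE by Ben Arous and Bourgade \cite{BB} and for the GOE by Feng, Tian and Wei \cite{FTW}. Bourgade \cite{Bourgade} proved universality in the bulk for Wigner matrices with smooth entries, and Zhang \cite{Zhang} treated certain atomic laws in the complex Hermitian case. Algorithm \ref{alg}, however, is slowed down by eigenvalues that are far apart and happen to have almost the same modulus. Exact descriptions of the moduli by independent objects exist for the GUE \cite{EL} and the complex Ginibre ensemble \cite{Kostlan}, but not for general entries.

We know of no earlier limit theorem for the time \(T\) at which the whole matrix has converged. We prove three, for the ensembles of Definition \ref{def:ensembles}, whose entries have finite moments and a density \(e^{-V}\) with an upper bound on \(V''\).
\begin{itemize}
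\item For the Toda flow on Wigner matrices and \(\varepsilon\le n^{-a_0}\), where \(a_0\) is an absolute constant,
\[
\Prob\Big(T\le xn^{\gamma}\log\frac1{\varepsilon n^\gamma}\Big)\to
\begin{cases}
\exp\big(-1/(16x^2)\big)&\text{in the real case, }\gamma=3/2,\\
\exp\big(-32/(135\pi^2x^3)\big)&\text{in the complex case, }\gamma=4/3.
\end{cases}
\]
\item For the QR algorithm on real or complex Wigner matrices and \(\log(1/\varepsilon)/\log n\to\infty\),
\[
\Prob\big(T\le xn^2\log(1/\varepsilon)\big)\to\exp\big(-2/(\pi^2x)\big).
\]
With a Gaussian initial block, \(\varepsilon\le n^{-a_0}\) is enough.
\item For the QR algorithm on non-Hermitian complex i.i.d.\ matrices and \(\log(1/\varepsilon)/\log n\to\infty\),
\[
\Prob\big(T\le xn^2\log(1/\varepsilon)\big)\to\exp(-1/x).
\]
\end{itemize}
Up to scale, the limit law for the QR algorithm is thus the same in all three symmetry classes.

The gap theorem behind the first result is a variant of Bourgade's \cite{Bourgade}. It has a different smoothness hypothesis, includes the spectral edges, and has a proof that also controls the LU coefficient. The gap theorems behind the other two results appear to be new.

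All three proofs start from one observation. The joint density of the eigenvalues is a Gaussian log-gas density times the exponential of a convex function. This lets us move one eigenvalue while the others stay fixed, and so compare an extremely rare coincidence with a coincidence on the scale of the mean spacing. On that scale we prove laws of large numbers from the known universality theorems \cite{BEYY,MO}. We also use Chen's characterization of the Poisson law \cite{Chen}, the two-sided deformation argument of Mermin--Wagner type \cite{Pfister,MP}, and Thoma's isotropic averaging \cite{Thoma}.

Section \ref{sec:aux} defines the ensembles and states the common lemmas. Section \ref{sec:toda} treats the Toda flow. Sections \ref{sec:herm} and \ref{sec:iid} treat Algorithm \ref{alg} for Hermitian and non-Hermitian matrices, respectively. Section \ref{sec:conclusion} collects the results and their limitations. The auxiliary lemmas are proved in the appendices.

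\section{Notation and auxiliary lemmas}\label{sec:aux}

We write \([n]=\{1,\dots,n\}\), and \(Q(X)\) for the unitary factor in the QR factorization of \(X\) with positive diagonal in \(R\). Limits are taken as \(n\to\infty\) unless stated otherwise. Constants \(c,C\) do not depend on \(n\). An event holds \emph{with high probability} if its probability tends to one.

\subsection{The ensembles}

\begin{definition}\label{def:ensembles}
Let \(\xi\) be a real random variable with mean \(0\), variance \(1\) and density \(e^{-V}\), where \(V\in C^2(\mathbb{R})\) and \(V''\le b\) for some \(b\ge1\). Let \(\xi_{ij},\xi_{ij}'\) be independent copies of \(\xi\).
\begin{itemize}
\item[(W)] \(A\) is Hermitian, and \(\sqrt nA(i,i)=d\xi_{ii}\) for a fixed \(d\ge1\). For \(i<j\), either \(\sqrt nA(i,j)=\xi_{ij}\) (the case \(\beta=1\)) or \(\sqrt nA(i,j)=(\xi_{ij}+\ii\xi_{ij}')/\sqrt2\) (the case \(\beta=2\)). The law of \(\xi\) may depend on \(n\), provided that each moment stays bounded and \(b=o(n)\).
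\item[(I)] \(\sqrt nA(i,j)=(\xi_{ij}+\ii\xi_{ij}')/\sqrt2\) for all \(i,j\). The law of \(\xi\) and the bound \(b\) are fixed, and all moments are finite. We put \(\beta=2\).
\end{itemize}
\end{definition}

If \(\xi\) is the sum of any random variable and an independent Gaussian of variance \(\sigma^2\), then \(V''\le\sigma^{-2}\). So (W) contains Bernoulli matrices with Gaussian noise of relative size \(\sigma\gg n^{-1/2}\), as well as the GOE and the GUE.

Let \(\rho(E)=\frac1{2\pi}\sqrt{(4-E^2)_+}\). We use the following known results.
\begin{itemize}
\item[(K1)] In both ensembles, \(\Prob(\|A\|>2+c)=O(n^{-D})\) for all \(c,D>0\) \cite{BS,BK}. In (I), the spectral radius tends to \(1\) in probability \cite{BY,BS}.
\item[(K2)] In (W), for all \(c,D>0\) and uniformly in \(|x|\le4\), all entries of \((A-x-\ii/n)^{-1}\) have modulus at most \(n^c\) with probability \(1-O(n^{-D})\). This is the local semicircle law extended to small scales \cite{BK}.
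\item[(K3)] In (W), for fixed \(|E|<2\), the correlation functions of the points \(n\rho(E)(\lambda_i-E)\) converge weakly to those of the \(\mathrm{Sine}_\beta\) process \cite{BEYY}. This process is stationary with intensity \(1\). Its correlation functions are bounded, and they factorize in the limit where two groups of points move apart. Its pair correlation function satisfies \(\mathcal R_1(x)\sim\pi^2|x|/6\) and \(\mathcal R_2(x)\sim\pi^2x^2/3\) as \(x\to0\) \cite{Mehta}.
\item[(K4)] In (I), for fixed \(|w|<1\), the correlation functions of the points \(\sqrt n(\lambda_i-w)\) converge weakly to those of the Ginibre process \cite{MO}. This process has intensity \(1/\pi\) and is determinantal with a Hermitian kernel, so the variance of a count is at most its mean.
\end{itemize}
In (K3), the factor \(d\) changes the row sums of the variances by \(O(1/n)\). Normalizing them only translates the limiting process.

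\subsection{The joint density and a Poisson criterion}

Put \(B:=2bn\). Let \(z=(z_1,\dots,z_n)\) list the eigenvalues in uniformly random order. In (W), write \(A=U\diag(z)U^*\), where the eigenvectors have independent uniform signs or phases.

\begin{lemma}\label{lem:density}
In both ensembles, \(z\) has a density
\begin{equation}\label{eq:density}
p(z)=\prod_{i<j}|z_i-z_j|^\beta\exp\Big(-\frac B2|z|^2+\Psi(z)\Big),
\end{equation}
where \(\Psi\) is finite and convex. In (W), the conditional density of \(z\) given \(U\) has the same form.
\end{lemma}

\begin{lemma}\label{lem:score}
Let \(p\) be a locally Lipschitz probability density on a Euclidean space. Let \(v\) be a bounded \(C^1\) vector field with bounded derivative. Put
\[
\zeta_v:=\operatorname{div}(pv)/p,\qquad p_s(z):=p(z+sv(z))\det(I+sDv(z)).
\]
Then
\[
\int\zeta_v^2\,p\le\liminf_{s\to0}\frac2{s^2}\Big(1-\int\sqrt{p_sp_{-s}}\Big).
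\]
\end{lemma}
\begin{proof}
Both lemmas are proved in Appendix \ref{app:density}.
\end{proof}

Let \(\mathcal F_i\) be the \(\sigma\)-field generated by the \(z_l\) with \(l\ne i\).

\begin{lemma}\label{lem:poisson}
For \(i\ne j\), let \(I_{ij}=I_{ji}\in\{0,1\}\) be a function of \((z_i,z_j)\). Call the pair \(\{i,j\}\) resonant if \(I_{ij}=1\), and let \(Z\) be the number of resonant pairs. Suppose that for each \(\delta\in(0,1)\) there are random variables \(Y_{ij}\ge0\) with the following properties.
\begin{enumerate}
\item[(a)] \(\Delta_\delta:=\limsup_n\sum_{i\ne j}\E\big|\E[I_{ij}-Y_{ij}\mid\mathcal F_i]\big|\) tends to \(0\) as \(\delta\to0\).
\item[(b)] \(Y:=\sum_{i\ne j}Y_{ij}\) converges in \(L^1\) to a constant \(2\mu_\delta\), and \(\mu_\delta\to\mu\) as \(\delta\to0\).
\item[(c)] \(\max_i\sum_{j\ne i}(Y_{ij}+Y_{ji})\to0\) in probability.
\end{enumerate}
Then \(Z\) converges in law to a Poisson variable with mean \(\mu\), and with high probability the resonant pairs are disjoint.
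\end{lemma}
\begin{proof}
The proof is in Appendix \ref{app:poisson}.
\end{proof}

\subsection{From gaps to halting times}

Write \(A=W\Lambda W^{-1}\), where \(\Lambda=\diag(\lambda_j)\) and \(W\) has unit columns. Put \(d_j=\lambda_j\) for Algorithm \ref{alg}. For the Toda flow put \(d_j=e^{\lambda_j}\) and \(X=I\). Order the eigenvalues so that \(|d_1|>\dots>|d_n|>0\), which is almost surely possible, and set
\[
g_j:=\log|d_j/d_{j+1}|,\qquad g:=\min_jg_j.
\]
Let \(L\) be the unit lower triangular factor in the LU factorization of \(W^{-1}X\). Define
\[
H:=L^{-1}\Lambda L,\qquad h_j:=|H(j+1,j)|=|\lambda_j-\lambda_{j+1}|\,|L(j+1,j)|.
\]
Let \(K\) be the largest of the numbers
\[
3,\quad n,\quad\|W\|\|W^{-1}\|,\quad\|L^{\pm1}\|_F,\quad\|H\|_F,\quad h_j^{-1},\quad|L(j+1,j)|^{-1}\qquad(j<n).
\]
Besides \(T\) we consider two other times. The \emph{deflation time} \(T_j\) is the first \(t\) with \(\|A_t(j+1:n,1:j)\|_F\le\varepsilon\). The \emph{element-wise time} \(T'\) is the first \(t\) at which every off-diagonal entry of \(Q(W)^*Q_t\) has modulus at most \(\varepsilon\). These are the entries studied in \cite{Zhao}.

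\begin{lemma}\label{lem:time}
\begin{enumerate}
\item[(i)] We have \(|gT-\log(1/\varepsilon)|\le5\log K+g\). The same holds with \((g,T)\) replaced by \((g,T')\) or by \((g_j,T_j)\).
\item[(ii)] Suppose that \(W\) is unitary and \(\varepsilon\le K^{-12}\). With \(J:=\{j:g_j\le2g\}\),
\[
\log\frac{\min_{j\in J}h_j}{3\varepsilon}\le gT\le\log\frac{6\sum_{j\in J}h_j}{\varepsilon}+g.
\]
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:poly}
Let \(A\) come from (W) or (I). Let \(X=I\), or let \(X\) be an independent standard Gaussian matrix over the same field as \(A\). There is an absolute constant \(C_0\ge1\) such that \(K\le n^{C_0}\) with high probability.
\end{lemma}
\begin{proof}
The two lemmas are proved in Appendices \ref{app:time} and \ref{app:poly}.
\end{proof}

From now on \(a_0:=12C_0\).

\section{The Toda flow}\label{sec:toda}

We begin with the Toda flow, which is slowed down by two adjacent eigenvalues. Put
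\[
\gamma:=\frac{\beta+2}{\beta+1},\qquad c_1:=\frac1{16},\qquad c_2:=\frac{32}{135\pi^2}.
\]

\begin{theorem}\label{thm:toda}
Let \(A\) come from (W), and let \(\varepsilon=\varepsilon_n\le n^{-a_0}\). For every \(x>0\), the halting time of the Toda flow satisfies
\[
\Prob\Big(T\le xn^\gamma\log\frac1{\varepsilon n^\gamma}\Big)\to\exp\big(-c_\beta x^{-\beta-1}\big).
\]
\end{theorem}

The proof occupies the remainder of this section.

\subsection{Moving one eigenvalue}

Define
\[
M(x):=1+\sum_{l}\frac1{1+n^2(x-z_l)^2}.
\]
At most \(5M(x)\) eigenvalues lie within \(2/n\) of \(x\). Also \(M(x')\le3M(x)\) whenever \(|x-x'|\le1/n\).

\begin{lemma}\label{lem:moments}
In (W), for every \(q\ge1\),
\[
\sup_{x\in\mathbb{R}}\E M(x)^q\le C_q,\qquad\E\sum_jM(\pm z_j)^q\le C_qn.
\]
\end{lemma}

\begin{lemma}\label{lem:one}
In (W), let \(i\ne j\). Let \(f\) be the conditional density of \(z_i\) given \(\mathcal F_i\), or given \(\mathcal F_i\) and \(U\). Let \((a,x_0)\) be \((\beta,z_j)\) or \((0,-z_j)\). Then \(\tilde f(x):=f(x)/|x-z_j|^a\) is locally Lipschitz, and
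\[
\tilde f(x)+n^{-1}|\tilde f'(x)|\le n^{a+1}\Theta_{ij}\quad\text{for almost all }x\text{ with }|x-x_0|\le1/n.
\]
Here \(\Theta_{ij}\) is a function of the conditioned variables, and \(\sum_{i\ne j}\E\Theta_{ij}\le Cn\).
\end{lemma}
\begin{proof}
The two lemmas are proved in Appendices \ref{app:moments} and \ref{app:one}.
\end{proof}

\subsection{The smallest gaps}

\begin{proposition}\label{prop:gaps}
In (W), for every \(s>0\), the number of gaps between consecutive eigenvalues that are at most \(sn^{-\gamma}\) converges in law to a Poisson variable with mean \(c_\beta s^{\beta+1}\).
\end{proposition}
\begin{proof}
Put \(\tau=sn^{-\gamma}\) and \(\eta=\delta/n\), so that \((n\tau)^{\beta+1}=s^{\beta+1}/n\). We apply Lemma \ref{lem:poisson} with
\[
I_{ij}=\one\{|z_i-z_j|\le\tau\},\qquad Y_{ij}=(\tau/\eta)^{\beta+1}\one\{|z_i-z_j|\le\eta\}.
\]

\textbf{Condition (a).} Use Lemma \ref{lem:one} with \(a=\beta\). The conditional expectations of \(I_{ij}\) and \(Y_{ij}\) both equal \(2\tau^{\beta+1}/(\beta+1)\) times a weighted average of \(\tilde f\) over a part of \([z_j-\eta,z_j+\eta]\). Their difference is therefore at most
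\[
C\tau^{\beta+1}\eta\,n^{\beta+2}\Theta_{ij}\le C\delta\,\Theta_{ij}/n.
\]
Summing gives \(\Delta_\delta\le C\delta\).

\textbf{Condition (b).} For \(\ell\ge1\) define
\[
P_\ell(E):=\ell^{-1}\#\{(i,j):i\ne j,\ 0\le n(z_i-E)\le\ell,\ |z_i-z_j|\le\eta\}.
\]
Then \(Y=(s/\delta)^{\beta+1}\int P_\ell(E)\,dE\). By Lemma \ref{lem:moments}, every moment of \(P_\ell(E)\) is bounded uniformly in \(n,\ell,E\). By (K1), the part \(|E|>2\) of the integral tends to \(0\) in \(L^1\).

For \(|E|<2\), (K3) shows that the mean of \(P_\ell(E)\) tends to
\[
m_\delta(E):=\rho(E)^2\int_{-\delta}^\delta\mathcal R_\beta(\rho(E)y)\,dy.
\]
It also shows that the variance has a limit, which tends to \(0\) as \(\ell\to\infty\) because the correlation functions factorize. Let \(n\to\infty\) and then \(\ell\to\infty\), using dominated convergence in \(E\). We obtain \(Y\to(s/\delta)^{\beta+1}\int m_\delta\) in \(L^1\). Letting \(\delta\to0\) gives
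\[
\mu=\frac{\pi^2s^2}{12}\int\rho^3=\frac{s^2}{16}\quad(\beta=1),\qquad
\mu=\frac{\pi^2s^3}{9}\int\rho^4=\frac{32s^3}{135\pi^2}\quad(\beta=2).
\]

\textbf{Condition (c).} The maximum is at most \(C_\delta n^{-1}\max_iM(z_i)\), and \(\E\max_iM(z_i)^2\le Cn\).

Finally, when the resonant pairs are disjoint, each consists of consecutive eigenvalues.
\end{proof}

\subsection{The LU coefficient at a small gap}

\begin{proposition}\label{prop:marks}
For the Toda flow and every \(s>0\),
\[
\lim_{R\to\infty}\limsup_n\Prob\big(\exists j:\ g_j\le sn^{-\gamma},\ \big|\log|L(j+1,j)|\big|>R\big)=0.
\]
\end{proposition}
\begin{proof}
Keep \(\tau=sn^{-\gamma}\). For \(i\ne l\), restrict the law of \((z,U)\) to the event \(|z_i-z_l|\le\tau\). Write its density, with respect to Lebesgue measure times Haar measure, as \(|z_i-z_l|^\beta\tilde p(z,U)\). Let \(\nu_{il}\) be the measure on the same event obtained by setting \(z_i=z_l\) in the factor \(\tilde p\).

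By Lemma \ref{lem:one}, conditioned on \(U\), the total variation errors of these replacements sum to at most
\[
C\tau^{\beta+2}n^{\beta+2}\sum_{i\ne l}\E\Theta_{il}=O(n\tau)=o(1).
\]
The same lemma shows that the total mass of \(\sum\nu_{il}\) is \(O(1)\).

When \(z_i=z_l\), an orthogonal or unitary mixing of the columns \(U(:,i)\) and \(U(:,l)\) does not change \(A\). Hence \(\nu_{il}\) is invariant under such mixing. Suppose that \(\{z_i,z_l\}=\{\lambda_j,\lambda_{j+1}\}\). Then
\begin{equation}\label{eq:ratio}
L(j+1,j)=\frac{W(:,j+1)^*y}{W(:,j)^*y},
\end{equation}
where \(y\ne0\) lies in the span of the first \(j\) columns of \(X\) and is orthogonal to \(W(:,1:j-1)\). The mixing does not change \(y\). Under a Haar distributed mixing, \eqref{eq:ratio} has the law of a quotient of two independent standard Gaussians. The probability that the logarithm of its modulus lies outside \([-R,R]\) tends to \(0\) as \(R\to\infty\). Summing over \(i\ne l\) proves the claim.
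\end{proof}

\subsection{Completing the proof of Theorem \ref{thm:toda}}

For the Toda flow, \(g_j=\lambda_j-\lambda_{j+1}\). By Proposition \ref{prop:gaps},
\[
\Prob(n^\gamma g>s)\to\exp(-c_\beta s^{\beta+1}),
\]
and \(|J|\) is bounded in probability. Together with Proposition \ref{prop:marks}, this shows that \(\max_{j\in J}|\log(n^\gamma h_j)|\) is bounded in probability.

By Lemma \ref{lem:poly}, \(\varepsilon\le K^{-12}\) with high probability. Lemma \ref{lem:time}(ii) now shows that \(gT-\log(1/(\varepsilon n^\gamma))\) is bounded in probability. Since \(\varepsilon n^\gamma\to0\), the theorem follows on taking \(s=1/x\). \qed

\section{Subspace iteration and the QR algorithm I}\label{sec:herm}

We turn to Algorithm \ref{alg} for Hermitian \(A\). Here the slowest entry belongs to two eigenvalues of opposite signs, which do not repel each other.

\begin{theorem}\label{thm:herm}
Let \(A\) come from (W), with \(\beta=1\) or \(\beta=2\). Assume one of the following.
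\begin{enumerate}
\item[(i)] \(X=I\) and \(\log(1/\varepsilon)/\log n\to\infty\).
\item[(ii)] \(X\) is an independent standard Gaussian matrix over the same field as \(A\), and \(\varepsilon\le n^{-a_0}\).
\end{enumerate}
Then for every \(x>0\),
\[
\Prob\big(T\le xn^2\log(1/\varepsilon)\big)\to\exp\Big(-\frac2{\pi^2x}\Big).
\]
\end{theorem}

For the GOE and the GUE, invariance shows that \(\varepsilon\le n^{-a_0}\) also suffices when \(X=I\).

\begin{corollary}\label{cor:herm}
Under assumption (i), \(T'\) has the same limit law as \(T\). Moreover, the number of \(j\) with \(T_j>xn^2\log(1/\varepsilon)\) converges in law to a Poisson variable with mean \(2/(\pi^2x)\).
\end{corollary}

Both statements are proved at the end of this section.

\subsection{Decoupling of distant energies}

We must exclude any alignment, on the scale \(1/n\), between the eigenvalues near \(E\) and those near \(-E\). To do so we translate a group of eigenvalues near \(E\) and keep the distant ones fixed.

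\begin{lemma}\label{lem:decouple}
Fix \(|E|<2\), \(\kappa>0\) and \(\varphi\in C_c^1(\mathbb{R})\). For each \(n\), let \(h\) be a bounded function of the eigenvalues outside \((E-\kappa,E+\kappa)\), and assume that \(\E h^4\le C\). Then
\[
\E\Big[h\sum_i\varphi(n(z_i-E))\Big]=\rho(E)\Big(\int\varphi\Big)\E h+o(1).
\]
\end{lemma}
\begin{proof}
\textbf{A vector field.} For \(F\in C_c^1(\mathbb{R})\), let \(F[x,y]=(F(x)-F(y))/(x-y)\), with \(F[x,x]=F'(x)\). Put \(x_i=n(z_i-E)\) and \(v(z)=(F(x_i))_{i\in[n]}\). By \eqref{eq:density}, the convexity of \(\Psi\) and \(\beta\le2\), for small \(s\),
\[
p_sp_{-s}\ge p^2e^{-Bs^2|v|^2}\prod_{i,j\in[n]}\big(1-s^2n^2F[x_i,x_j]^2\big).
\]
The terms with \(i=j\) come from the Jacobians. Lemmas \ref{lem:score} and \ref{lem:moments} give
\[
\E\zeta_v^2\le\E\Big[B|v|^2+n^2\sum_{i,j}F[x_i,x_j]^2\Big]\le C_FB+Cn^2\Sigma(F),
\]
where \(C\) does not depend on \(F\), and
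\[
\Sigma(F):=\sum_{k,l\in\mathbb{Z}}\ \sup_{[k,k+1]\times[l,l+1]}F[x,y]^2.
\]
Since \(B=o(n^2)\),
\begin{equation}\label{eq:cost}
\limsup_n n^{-2}\E\zeta_v^2\le C\Sigma(F).
\end{equation}

We can choose \(F\) equal to \(1\) on any given bounded interval, with \(\Sigma(F)\) arbitrarily small. Indeed, the quadratic form \(\iint F[x,y]^2dx\,dy=c\int|\omega||\hat F(\omega)|^2d\omega\) is invariant under dilation, and widely separated dilates of a function are almost orthogonal for it. Average many such dilates of a bump function. This gives \(F_0\in C_c^1\) with \(F_0=1\) on \([-1,1]\) and \(\iint F_0[x,y]^2\) as small as desired. The number \(\Sigma(F_0(\cdot/R))\) is an upper Riemann sum for this integral. It converges to the integral as \(R\to\infty\), because the integrand is continuous, is supported in two strips, and decays quadratically along them.

\textbf{Translation.} Fix \(\ell\ge1\), and let \(S^u=\sum_i\varphi(x_i+u)\) for \(0\le u\le\ell\). Choose \(F\) equal to \(1\) on the supports of all the functions \(\varphi(\cdot+u)\), with \(\Sigma(F)\le\ell^{-4}\). Then \(v\cdot\nabla S^u=n\,\partial_uS^u\).

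For large \(n\), the function \(h\) does not change while \(x_i\) moves in the support of \(F\). We may therefore integrate by parts in each variable separately and obtain
\[
n\frac d{du}\E[hS^u]=-\E[hS^u\zeta_v].
\]
To justify this, first multiply \(h\) by \(\one\{\max_l|z_l|\le R'\}\), which has the same invariance, and then let \(R'\to\infty\). By H\"older's inequality, Lemma \ref{lem:moments} and \eqref{eq:cost}, the average \(\bar S=\ell^{-1}\int_0^\ell S^udu\) satisfies
\[
\limsup_n\big|\E[h(S^0-\bar S)]\big|\le C/\ell.
\]
By (K3), the mean of \(\bar S\) tends to \(\rho(E)\int\varphi\), and its limiting variance tends to \(0\) as \(\ell\to\infty\). Letting \(\ell\to\infty\) proves the lemma.
\end{proof}

\subsection{The smallest gaps between moduli}

\begin{proposition}\label{prop:folded}
In (W), with \(g_j=\log|\lambda_j/\lambda_{j+1}|\), the number of \(j\) such that \(g_j\le s/n^2\) converges in law to a Poisson variable with mean \(2s/\pi^2\).
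\end{proposition}
\begin{proof}
Put \(\tau=s/n^2\), \(\eta=\delta/n\) and \(\omega(x)=\min\{|x|,3\}\). If \(\|A\|\le3\), then two eigenvalues of the same sign whose moduli have logarithmic ratio at most \(\tau\) are within \(3\tau\) of each other. Since \(\gamma<2\), Proposition \ref{prop:gaps} excludes this with high probability. So it suffices to apply Lemma \ref{lem:poisson} with
\[
I_{ij}=\one\big\{z_iz_j<0,\ \big|\log|z_i/z_j|\big|\le\tau\big\},\qquad
Y_{ij}=\frac{\omega(z_j)\sinh\tau}{\eta}\one\{|z_i+z_j|\le\eta\}.
\]

\textbf{Condition (a).} By (K1), the terms with \(|z_j|>3\) contribute \(o(1)\). Let \(|z_j|\le3\), and use Lemma \ref{lem:one} with \(a=0\). Both conditional expectations equal \(2|z_j|\sinh\tau\) times an average of \(f\) over a subinterval of \([-z_j-\eta,-z_j+\eta]\). Their difference is at most \(C\tau\eta n^2\Theta_{ij}\le C\delta\Theta_{ij}/n\). Hence \(\Delta_\delta\le C\delta\).

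\textbf{Condition (b).} Let \(\phi(x,y)=\one\{0\le x\le1,\ |x+y|\le\delta\}\), whose integral is \(2\delta\), and put
\[
P(E):=\sum_{i\ne j}\phi\big(n(z_j-E),n(z_i+E)\big).
\]
The moments of \(P(E)\) are bounded uniformly in \(n\) and \(E\). By (K1), up to an error that tends to \(0\) in \(L^1\),
\[
Y=\frac s\delta\int_{-2}^2|E|\,P(E)\,dE.
\]
Let \(\pm E,\pm E'\) be four distinct points of \((-2,2)\), and consider one linear statistic at each of them. By repeated use of Lemma \ref{lem:decouple}, the expectation of any product of these statistics tends to the product of their limiting means.

We can bound \(\phi\) above and below by finite sums of products \(\varphi_1(x)\varphi_2(y)\) of nonnegative \(C_c^1\) functions, with integrals arbitrarily close to \(2\delta\). Hence
\[
\E P(E)\to2\delta\rho(E)^2,\qquad\E[P(E)P(E')]\to4\delta^2\rho(E)^2\rho(E')^2.
\]
By dominated convergence the variance of the integral tends to \(0\), and
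\[
Y\to2s\int_{-2}^2|E|\rho(E)^2dE=\frac{4s}{\pi^2}\qquad\text{in }L^1.
\]

\textbf{Condition (c).} The maximum is at most \(C_\delta n^{-1}\max_iM(-z_i)\), which tends to \(0\) in probability by Lemma \ref{lem:moments}.
\end{proof}

\subsection{Completing the proofs of Theorem \ref{thm:herm} and Corollary \ref{cor:herm}}

Proposition \ref{prop:folded} gives \(\Prob(n^2g>s)\to\exp(-2s/\pi^2)\). For the theorem it remains to show that \(gT/\log(1/\varepsilon)\to1\) in probability.

Under assumption (i) this follows from Lemmas \ref{lem:time}(i) and \ref{lem:poly}. These lemmas give the same conclusion for \(T'\). They also give, with high probability,
\[
T_j=(1+o(1))\,g_j^{-1}\log(1/\varepsilon)+O(1)\qquad\text{uniformly in }j.
\]
The count in the corollary therefore lies between the counts of Proposition \ref{prop:folded} for any \(s<1/x\) and any \(s>1/x\). This proves the corollary.

Now assume (ii). For \(\kappa\in(0,1)\), Lemma \ref{lem:one} gives
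\[
\E\sum_{i\ne j}I_{ij}\one\{|z_j|\le\kappa\}\le C\kappa\tau n\sum_{i\ne j}\E\Theta_{ij}\le Cs\kappa.
\]
The number \(|J|\) is bounded in probability, and with high probability \(\lambda_j\lambda_{j+1}<0\) for all \(j\in J\). Hence \(\max_{j\in J}\big|\log|\lambda_j-\lambda_{j+1}|\big|\) is bounded in probability.

Given \(A\), the matrix \(W^*X\) is standard Gaussian. By \eqref{eq:ratio}, each \(L(j+1,j)\) is then a quotient of two independent standard Gaussians. It follows that \(\max_{j\in J}|\log h_j|\) is bounded in probability. By Lemmas \ref{lem:time}(ii) and \ref{lem:poly}, so is \(gT-\log(1/\varepsilon)\). \qed

\section{Subspace iteration and the QR algorithm II}\label{sec:iid}

We now let \(A\) be non-Hermitian. The slowest entry belongs to two eigenvalues that lie almost on the same circle around the origin.

\begin{theorem}\label{thm:iid}
Let \(A\) come from (I), let \(X=I\), and suppose that \(\log(1/\varepsilon)/\log n\to\infty\). Then for every \(x>0\),
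\[
\Prob\big(T\le xn^2\log(1/\varepsilon)\big)\to e^{-1/x}.
\]
\end{theorem}

\begin{corollary}\label{cor:iid}
Under the same assumptions, \(T'\) has the same limit law as \(T\). Moreover, the number of \(j\) with \(T_j>xn^2\log(1/\varepsilon)\) converges in law to a Poisson variable with mean \(1/x\).
\end{corollary}

The proofs occupy the remainder of this section. We write \(r_i=|z_i|\), and recall that \(B=O(n)\) in (I).

\subsection{Moving one eigenvalue in the plane}

\begin{lemma}\label{lem:plane}
In (I), the following hold.
\begin{enumerate}
\item[(i)] The conditional density of \(z_i\) given \(\mathcal F_i\) is at most \(B\).
\item[(ii)] \(\E|\nabla_i\log p|^2\le2B\), where \(\nabla_i\) is the gradient in \(z_i\in\mathbb{R}^2\).
\item[(iii)] Every moment of the number of eigenvalues in a disc of radius \(n^{-1/2}\) is bounded uniformly in \(n\) and in the centre of the disc.
\end{enumerate}
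\end{lemma}
\begin{proof}
The proof is in Appendix \ref{app:plane}.
\end{proof}

\subsection{Thin annuli}

Let \(N_\delta(r):=\#\{i:|r_i-r|\le\delta/\sqrt n\}\).

\begin{lemma}\label{lem:annuli}
Fix \(\delta\in(0,2]\) and \(q\ge1\). Then \(N_\delta(r)/\sqrt n\) is bounded in \(L^q\), uniformly in \(n\) and \(r\le4\). It converges in \(L^q\) to \(4\delta r\) if \(0<r<1\), and to \(0\) if \(r\notin[0,1]\).
\end{lemma}
\begin{proof}
The annulus is covered by \(O(\sqrt n)\) discs of radius \(n^{-1/2}\), so Lemma \ref{lem:plane}(iii) gives the bound. It remains to prove convergence in probability. For \(r\notin[0,1]\) this follows from (K1).

Let \(0<r<1\). Let \(N(\theta)\) count the eigenvalues in the annulus whose argument is within \(\ell/\sqrt n\) of \(\theta\). Then
\[
\frac{N_\delta(r)}{\sqrt n}=\frac1{2\ell}\int_0^{2\pi}N(\theta)\,d\theta.
\]
After magnification by \(\sqrt n\) around \(re^{\ii\theta}\), the sector tends to a rectangle with sides \(2\delta\) and \(2\ell r\). By (K4), the mean of \(N(\theta)\) tends to \(4\delta\ell r/\pi\), and its limiting variance is at most this number. Minkowski's inequality and dominated convergence give
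\[
\limsup_n\big\|N_\delta(r)/\sqrt n-4\delta r\big\|_{L^2}\le C\ell^{-1/2}.
\]
Now let \(\ell\to\infty\).
\end{proof}

\subsection{The smallest gaps between moduli}

\begin{proposition}\label{prop:iid}
In (I), the number of \(j\) such that \(g_j\le s/n^2\) converges in law to a Poisson variable with mean \(s\).
\end{proposition}
\begin{proof}
Put \(\tau=s/n^2\) and \(\eta=\delta/\sqrt n\). We apply Lemma \ref{lem:poisson} with
\[
I_{ij}=\one\{|\log(r_i/r_j)|\le\tau\},\qquad
Y_{ij}=\frac{r_j\sinh\tau}\eta\one\{2\eta\le r_j\le3,\ |r_i-r_j|\le\eta\}.
\]
By (K1), the event \(\|A\|>3\) contributes \(o(1)\) to all the counts below, and we ignore it.

\textbf{Condition (a).} Let \(f\) be the conditional density of \(z_i\) given \(\mathcal F_i\). If \(r_j<2\eta\), then Lemma \ref{lem:plane}(i) gives \(\E[I_{ij}\mid\mathcal F_i]\le CB\eta^2\tau\). These terms sum to at most \(C\delta^2\).

Let \(2\eta\le r_j\le3\). The conditional density of \(r_i\) is \(k(r)=r\int_0^{2\pi}f(re^{\ii\theta})\,d\theta\). Both conditional expectations equal \(2r_j\sinh\tau\) times an average of \(k\) over a subinterval of \([r_j-\eta,r_j+\eta]\). Moreover, \(|k'(r)|\le\int(f/r+|\nabla f|)\,r\,d\theta\), and \(r_j/r\le2\) on this interval. Hence
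\[
\big|\E[I_{ij}-Y_{ij}\mid\mathcal F_i]\big|\le C\tau\,\E\big[(1+|\nabla_i\log p|)\one\{|r_i-r_j|\le\eta\}\bigm|\mathcal F_i\big].
\]
Sum over \(i\ne j\) and take expectations. By the Cauchy--Schwarz inequality and Lemma \ref{lem:plane}(ii), the result is at most
\[
C\tau n\Big(\E\sum_iN_\delta(r_i)^2\Big)^{1/2}.
\]
If \(|r-r_i|\le\eta\), then \(N_\delta(r_i)\le N_{2\delta}(r)\). So Lemma \ref{lem:annuli} gives
\[
\E\sum_iN_\delta(r_i)^2\le\frac1{2\eta}\int_{-1}^4\E N_{2\delta}(r)^3dr+o(1)\le(C\delta^2+o(1))n^2.
\]
Therefore \(\Delta_\delta\le C\delta\).

\textbf{Condition (b).} The last bound implies \(\E\sum_jN_\delta(r_j)=O(n^{3/2})\). Thus, up to an error that tends to \(0\) in \(L^1\),
\[
Y=\frac s{\delta n^{3/2}}\sum_jr_jN_\delta(r_j).
\]
Fix \(0<\delta'<\delta\). Up to an error \(O(n)\) in \(L^1\), the sum lies between the two quantities
\[
\frac{\sqrt n}{2\delta'}\int_0^4rN_{\delta'}(r)N_{\delta\pm\delta'}(r)\,dr.
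\]
After division by \(n^{3/2}\), these converge in \(L^1\) to \(8(\delta\pm\delta')\int_0^1r^3dr=2(\delta\pm\delta')\), by Lemma \ref{lem:annuli}. Letting \(\delta'\to0\) gives \(Y\to2s\) in \(L^1\).

\textbf{Condition (c).} Each \(Y_{ij}\) is at most \(C_\delta n^{-3/2}\).

Finally, when the resonant pairs are disjoint, each consists of consecutive moduli.
\end{proof}

\subsection{Completing the proofs of Theorem \ref{thm:iid} and Corollary \ref{cor:iid}}

Proposition \ref{prop:iid} gives \(\Prob(n^2g>s)\to e^{-s}\). By Lemmas \ref{lem:time}(i) and \ref{lem:poly}, both \(gT/\log(1/\varepsilon)\) and \(gT'/\log(1/\varepsilon)\) tend to \(1\) in probability. The statement on the \(T_j\) follows exactly as for Corollary \ref{cor:herm}. \qed

\section{Conclusion}\label{sec:conclusion}

For the ensembles of Definition \ref{def:ensembles}, the time at which the whole matrix has converged has an explicit limit law that does not depend on the distribution of the entries.

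\begin{center}
\small
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{lllll}
\hline
Method&Ensemble&Tolerance&Scale of \(T\)&Limit law\\
\hline
Toda&(W), real&\(\varepsilon\le n^{-a_0}\)&\(n^{3/2}\log(n^{-3/2}/\varepsilon)\)&\(e^{-1/(16x^2)}\)\\
Toda&(W), complex&\(\varepsilon\le n^{-a_0}\)&\(n^{4/3}\log(n^{-4/3}/\varepsilon)\)&\(e^{-32/(135\pi^2x^3)}\)\\
Gaussian \(X\)&(W)&\(\varepsilon\le n^{-a_0}\)&\(n^2\log(1/\varepsilon)\)&\(e^{-2/(\pi^2x)}\)\\
QR&(W)&\(\log(1/\varepsilon)\gg\log n\)&\(n^2\log(1/\varepsilon)\)&\(e^{-2/(\pi^2x)}\)\\
QR&(I)&\(\log(1/\varepsilon)\gg\log n\)&\(n^2\log(1/\varepsilon)\)&\(e^{-1/x}\)\\
\hline
\end{tabular}
\end{center}

Level repulsion speeds up the Toda flow, by an amount that depends on the symmetry class. It does not help Algorithm \ref{alg}, whose limit laws have infinite mean.

For the QR algorithm with \(\varepsilon=n^{-a}\) and \(a\) fixed, Lemmas \ref{lem:time} and \ref{lem:poly} in general determine \(T\) only up to a factor \(1+O(1/a)\). We have not treated unsmoothed discrete entries, real nonsymmetric matrices, or algorithms with shifts.

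\appendix

\section{Proofs of Lemmas \ref{lem:density} and \ref{lem:score}}\label{app:density}

Let \(e^{-\Phi}\) be the density of \(A\) on the appropriate real vector space of matrices, with the Frobenius inner product. Since \(V''\le b\), the function
\begin{equation}\label{eq:convex}
\Phi_0(A):=\tfrac B2\|A\|_F^2-\Phi(A)
\end{equation}
is convex. In (W), Weyl's integration formula gives the joint density of \((z,U)\) as a constant times
\[
\prod_{i<j}|z_i-z_j|^\beta\exp\big(-\tfrac B2|z|^2+\Phi_0(U\diag(z)U^*)\big).
\]
In (I), use the Schur decomposition \(A=U(\diag(z)+N)U^*\), with \(N\) strictly upper triangular. Its Jacobian \cite{Mehta} gives the joint density of \((z,U,N)\) as a constant times
\[
\prod_{i<j}|z_i-z_j|^2\exp\big(-\tfrac B2|z|^2-\tfrac B2\|N\|_F^2+\Phi_0(U(\diag(z)+N)U^*)\big).
\]
In both cases the argument of \(\Phi_0\) is affine in \(z\). By H\"older's inequality, an integral of log-convex functions is log-convex. This gives \eqref{eq:density} with \(\Psi\) convex. The set where \(\Psi\) is finite is convex and has full measure, so it is the whole space. This proves Lemma \ref{lem:density}.

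For Lemma \ref{lem:score}, note that \(z\mapsto z+sv(z)\) is a diffeomorphism for small \(s\). So \(p_s\) is a probability density, and
\[
\int\big(\sqrt{p_s}-\sqrt{p_{-s}}\big)^2=2\Big(1-\int\sqrt{p_sp_{-s}}\Big).
\]
Almost everywhere on \(\{p>0\}\), we have \((\sqrt{p_s}-\sqrt{p_{-s}})/s\to\zeta_v\sqrt p\). Fatou's lemma finishes the proof. \qed

\section{Proof of Lemma \ref{lem:poisson}}\label{app:poisson}

By (a) and (b), \(\E Z\) is bounded. Let \(\mathcal S\) be the union of the resonant pairs, and let \(Y_*\) be the maximum in (c). Since \(Y\) is uniformly integrable,
\begin{equation}\label{eq:few}
\E\sum_{i\ne j}Y_{ij}\one\{i\in\mathcal S\text{ or }j\in\mathcal S\}\le\E\min\{Y,2ZY_*\}\to0.
\end{equation}
Let \(\mathcal A_{ij}\) be the event that \(j\) has a resonant partner other than \(i\). It belongs to \(\mathcal F_i\). By (a) and \eqref{eq:few},
\[
\limsup_n\E\sum_{i\ne j}I_{ij}\one_{\mathcal A_{ij}}\le\Delta_\delta\qquad\text{for every }\delta.
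\]
So this expectation tends to \(0\), which proves disjointness. Since \(I_{ij}=I_{ji}\), it also tends to \(0\) with \(\mathcal A_{ji}\) in place of \(\mathcal A_{ij}\).

Let \(Z_i\) count the resonant pairs that do not contain \(i\). It is \(\mathcal F_i\)-measurable. If \(I_{ij}=1\) and \(\mathcal A_{ji}\) fails, then \(Z_i=Z-1\). Hence, for every integer \(k\ge0\),
\[
2(k+1)\Prob(Z=k+1)=\E\sum_{i\ne j}I_{ij}\one\{Z_i=k\}+o(1).
\]
By (a), replacing \(I_{ij}\) by \(Y_{ij}\) changes the right side by at most \(\Delta_\delta+o(1)\). By \eqref{eq:few}, we may then replace \(Z_i\) by \(Z\). By (b), the result is \(2\mu_\delta\Prob(Z=k)+o(1)\). Letting \(\delta\to0\) gives
\[
(k+1)\Prob(Z=k+1)-\mu\Prob(Z=k)\to0.
\]
The laws of \(Z\) are tight, and this recursion forces every subsequential limit to be Poisson with mean \(\mu\). \qed

\section{Proof of Lemma \ref{lem:time}}\label{app:time}

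Let \(D=\diag(d_j)\). As in \cite{Wilkinson,Zhao}, put \(L_t=D^tLD^{-t}\). Then \(WL_t=Q_tS_t\) for an upper triangular \(S_t\), and
\[
A_t=S_tH_tS_t^{-1},\qquad H_t:=D^tHD^{-t}.
\]
For \(i>j\), conjugation by \(D^t\) multiplies the modulus of the \((i,j)\) entry by \(e^{-t(g_j+\dots+g_{i-1})}\). In particular \(\|L_t^{\pm1}\|_F\le K\), and \(\|S_t\|\|S_t^{-1}\|\le K^3\).

\textbf{Part (i).} Partition all matrices after the index \(j\). Then
\begin{equation}\label{eq:block}
(A_t)_{21}=(S_t)_{22}(H_t)_{21}(S_t)_{11}^{-1}.
\end{equation}
The Frobenius norm of \((H_t)_{21}\) lies between \(h_je^{-g_jt}\) and \(Ke^{-g_jt}\). So for all \(t\ge0\),
\[
K^{-4}e^{-g_jt}\le\|(A_t)_{21}\|_F\le K^4e^{-g_jt}.
\]
The norm \(\|\low(A_t)\|_F\) lies between the maximum and the sum of these block norms over \(j\). Hence it lies between \(K^{-4}e^{-gt}\) and \(K^5e^{-gt}\). This gives the claims for \(T_j\) and \(T\). The terms \(g_j\) and \(g\) in the statement allow for integer times.

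For \(T'\), write \(W=Q(W)R\). Then
\[
(Q(W)^*Q_t)_{21}=R_{22}(L_t)_{21}(S_t)_{11}^{-1},
\]
whose Frobenius norm lies between \(K^{-3}e^{-g_jt}\) and \(K^3e^{-g_jt}\). The two off-diagonal blocks of a unitary matrix have equal Frobenius norms. So the largest modulus of an off-diagonal entry lies between \(K^{-4}e^{-gt}\) and \(K^3e^{-gt}\).

\textbf{Part (ii).} Define \(t_0\) by \(e^{-gt_0}=\varepsilon K^4\). The lower bound above gives \(T\ge t_0\). For \(t\ge t_0\) we have \(\|L_t-I\|_F\le\varepsilon K^5\le1/2\). Since \(W\) is unitary, \(\|S_t\|\|S_t^{-1}\|\le3\).

Apart from the entries \((j+1,j)\) with \(j\in J\), all entries of \(\low(H_t)\) decay at rate at least \(2g\). Their total Frobenius norm is at most \(Ke^{-2gt}\le K^9\varepsilon^2\). By \eqref{eq:block}, for \(t\ge t_0\),
\[
\frac13e^{-gt}\min_{j\in J}h_j\le\|\low(A_t)\|_F\le3e^{-gt}\sum_{j\in J}h_j+3K^{10}\varepsilon^2.
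\]
The left inequality gives the lower bound on \(T\). On the right, the last term is at most \(\varepsilon/2\). The first term is at most \(\varepsilon/2\) once \(gt\ge\log(6\sum_{j\in J}h_j/\varepsilon)\), and such times exceed \(t_0\) because \(h_j\ge1/K\). This gives the upper bound. \qed

\section{Proof of Lemma \ref{lem:poly}}\label{app:poly}

All exponents \(C\) in this appendix are absolute. The results of Sections \ref{sec:toda} and \ref{sec:iid} quoted here do not use Lemma \ref{lem:poly}.

\textbf{The eigenvalues.} With high probability, \(\|\Lambda\|\le3\) and \(\min_{i\ne j}|\lambda_i-\lambda_j|\ge n^{-2}\). The second bound follows from Proposition \ref{prop:gaps} in (W), and from Lemma \ref{lem:plane}(i) and a union bound in (I).

\textbf{The matrix \(W\).} In (W) it is unitary. In (I) we use the area argument of \cite{BKMS}. For fixed \(w\), the \((i,j)\) entry of \((A-w)^{-1}\) equals \(1/(A(j,i)-y)\), where \(y\) is independent of \(A(j,i)\). The density of \(A(j,i)\) is at most \(B\), by the proof of Lemma \ref{lem:plane}(i). Hence
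\[
\Prob\big(\|(A-w)^{-1}\|\ge1/r\big)\le\pi Bn^4r^2.
\]
Near \(\lambda_i\), the set of \(w\) for which this event occurs has area \((\pi+o(1))r^2\|W^{-1}(i,:)\|^2\) as \(r\to0\). Integrate over \(|w|<4\) and apply Fatou's lemma. This gives
\[
\E\big[\|W^{-1}\|_F^2\one\{\|A\|\le3\}\big]=O(n^5).
\]
Also \(\|W\|\le\sqrt n\).

\textbf{The matrix \(L\) for a noisy initial block.} Let \(\Gamma\) be an independent standard Gaussian matrix over the field of \(A\). Let \(X=\Gamma\) or \(X=I+n^{-5}\Gamma\), and put \(Y=W^{-1}X\). Consider the square submatrices
\[
Y_j:=Y(1:j,1:j),\qquad Y_j':=Y([j-1]\cup\{j+1\},1:j).
\]
Condition on \(A\), and orthonormalize the relevant rows of \(W^{-1}\). Each submatrix then has the form \(R(Y_0+\sigma\Gamma_j)\). Here \(\|R^{-1}\|\le\|W\|\), the matrix \(Y_0\) is fixed, \(\sigma\ge n^{-5}\), and \(\Gamma_j\) is a \(j\times j\) standard Gaussian matrix.

A row of \(Y_0+\sigma\Gamma_j\) is within \(\sigma y\) of the span of the other rows with probability \(O(y)\). The smallest singular value is at least \(j^{-1/2}\) times the least of these distances. So with high probability all the \(Y_j^{-1}\) and \((Y_j')^{-1}\), and \(Y\) itself, have norm at most \(n^C\). Now
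\[
L(:,j)=Y(:,1:j)Y_j^{-1}e_j,\qquad L^{-1}(j+1,1:j)=-Y(j+1,1:j)Y_j^{-1},
\]
\[
L(j+1,j)^{-1}=Y(j,1:j)(Y_j')^{-1}e_j.
\]
Together with the first two steps, these formulas give \(K\le n^C\) with high probability.

\textbf{The case \(X=I\).} Let \(S=Q(I+n^{-5}\Gamma)\). The value of \(K\) for the matrix \(S^*AS\) with initial block \(I\) equals its value for \(A\) with initial block \(I+n^{-5}\Gamma\). It therefore suffices to show that \(A\) and \(S^*AS\) are at total variation distance \(o(1)\).

With high probability \(\|S-I\|=O(n^{-4})\). Fix such an \(S\), and put \(\Delta=SAS^*-A\). Then \(\E\|\Delta\|_F^2=O(n^{-7})\). Lemma \ref{lem:score} for constant unit vector fields and the convexity of \eqref{eq:convex} give \(\E\|\nabla\Phi(A)\|_F^2\le2n^2B=O(n^4)\). Using this convexity once more, the relative entropy of the two laws satisfies
\[
\E[\Phi(A+\Delta)-\Phi(A)]\le\E\Big[\|\nabla\Phi(A)\|_F\|\Delta\|_F+\tfrac B2\|\Delta\|_F^2\Big]=O(n^{-3/2}).
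\]
Pinsker's inequality finishes the proof. \qed

\section{Proof of Lemma \ref{lem:moments}}\label{app:moments}

We use the standard recursive moment estimate for the loop equation; compare \cite{BMP}. For \(|x|>4\), the first bound follows from (K1) and \(M\le n+1\). For \(|x|\le4\), put
\[
w=x+\ii/n,\qquad G=(A-w)^{-1},\qquad m=n^{-1}\tr G,\qquad P=1+wm+m^2.
\]
Then \(M(x)=1+\operatorname{Im}m\), \(\|G\|\le n\) and \(\|G\|_F^2=n^2\operatorname{Im}m\). For an integer \(q\ge1\),
\begin{equation}\label{eq:loop}
\E|P|^{2q}=\E\big[(n^{-1}\tr(AG)+m^2)P^{q-1}\bar P^q\big].
\end{equation}
Expand \(\tr(AG)\) in the independent variables \(\xi\). To each of them apply the following consequence of Taylor's formula:
\[
|\E\,\xi F(\xi)-\E F'(\xi)|\le C\,\E\Big[(1+|\xi|^3)\sup_{|y|\le|\xi|}|F''(y)|\Big].
\]
In our case \(F''\) is \(n^{-5/2}\) times a polynomial of bounded degree in the entries of \(G\) and \(\bar G\) and in averages of products of such entries.

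Fix a small \(c>0\). By (K2) and a resolvent expansion, these entries are \(O(n^c)\) uniformly over \(|y|\le|\xi|\), outside an event of probability \(O(n^{-D})\) for every \(D\). On that event we use \(\|G\|\le n\). The \(O(n^2)\) remainders thus sum to \(O(n^{-1/2+C_qc})=o(1)\). For the same reason, changing the variance of the diagonal entries in the main term has an effect \(o(1)\).

The main term is then that of Gaussian integration by parts. Differentiating \(G\) gives \(-m^2\), and also \(-n^{-2}\tr G^2\) if \(\beta=1\). The first term cancels the \(m^2\) in \eqref{eq:loop}, and the second has modulus at most \(\operatorname{Im}m\). Differentiating \(P^{q-1}\bar P^q\) gives terms bounded by
\[
C_q|P|^{2q-2}|w+2m|\,n^{-3}\|G\|_F\|G^2\|_F\le C_q|P|^{2q-2}|w+2m|\operatorname{Im}m.
\]
Since \((1+|m|)^2\le C(1+|P|)\), we conclude that
\[
\E|P|^{2q}\le C_q\E(1+|P|)^{2q-1/2}+o(1).
\]
So all moments of \(P\), and hence of \(m\), are bounded.

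For the second bound, divide \([-3,3]\) into \(6n\) equal intervals with centres \(x_k\). If \(\|A\|\le3\), then
\[
\sum_jM(\pm z_j)^q\le C_q\sum_kM(x_k)M(\pm x_k)^q.
\]
Apply the first bound and the Cauchy--Schwarz inequality, and use (K1) for the complementary event. \qed

\section{Proof of Lemma \ref{lem:one}}\label{app:one}

We may assume \(B\le2n^2\). Let \(M_i\) be defined like \(M\), but without the term \(l=i\). Fix \(x\) with \(|x-x_0|\le1/n\), and put \(\bar M=M_i(x)\) and \(r=1/(n\bar M)\).

Let \(\pi_0(y)\) be the product of the factors \((y-z_l)^\beta\) over all \(l\ne i\) with \(|z_l-x|\le2/n\), omitting \(l=j\) if \(a=\beta\). Its degree is at most \(10\bar M\). By Lemma \ref{lem:density}, \(\tilde f\) is locally Lipschitz, and on \([x-1/n,x+1/n]\) we can write
\[
\tilde f=|\pi_0|e^\psi,\qquad\text{where }\psi(y)+6n^2\bar My^2\text{ is convex}.
\]
Indeed, the eigenvalues at distance more than \(2/n\) from \(x\) contribute at least \(-8\sum_l(x-z_l)^{-2}\ge-10n^2\bar M\) to \(\psi''\), and the Gaussian factor contributes \(-B\).

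For almost every \(x\), both \(\psi\) and \(\tilde f\) are differentiable at \(x\). By reflection we may assume that \(\psi'(x)\ge0\). For \(0\le u\le r\),
\begin{equation}\label{eq:convexlower}
e^{\psi(x+u)}\ge e^{\psi(x)+u\psi'(x)-6}\ge e^{\psi(x)-6}\big(1+r\psi'(x)\big)\frac ur.
\end{equation}
Let \(\pi_*\) be the maximum of \(|\pi_0|\) on \([x,x+r]\). Markov's inequality for polynomials gives \(|\pi_0'|\le200\bar M^2\pi_*/r\) on this interval. Therefore
\begin{equation}\label{eq:upper}
\tilde f(x)+r|\tilde f'(x)|\le201\bar M^2\pi_*e^{\psi(x)}\big(1+r\psi'(x)\big).
\end{equation}
It also follows that \(|\pi_0|\ge\pi_*/2\) on a subinterval of length \(h=r/(400\bar M^2)\). On at least half of this subinterval we have both \(u\ge h/6\) and \(|x+u-z_j|\ge h/6\). So \eqref{eq:convexlower} gives
\[
\int_x^{x+r}f\ge c\,\pi_*e^{\psi(x)}\big(1+r\psi'(x)\big)\frac{h^{a+2}}r.
\]
Compare this with \eqref{eq:upper}, and use \(\bar M\le3M_i(x_0)\). The inequality of the lemma follows, with
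\[
\Theta_{ij}:=CM_i(x_0)^C\int_{|y-x_0|\le2/n}f(y)\,dy.
\]
Finally,
\[
\E\Theta_{ij}\le C\,\E\big[M(x_0)^C\one\{|z_i-x_0|\le2/n\}\big].
\]
Summing over \(i\) and \(j\) gives at most \(C\,\E\sum_jM(\pm z_j)^{C+1}\), which is \(O(n)\) by Lemma \ref{lem:moments}. \qed

\section{Proof of Lemma \ref{lem:plane}}\label{app:plane}

\textbf{Part (i).} Let \(f\) be the conditional density, and fix \(y_0\). By \eqref{eq:density}, the function \(f(y)e^{B|y-y_0|^2/2}\) is the squared modulus of a polynomial times the exponential of a convex function. It is therefore subharmonic. Averaging over the disc of radius \(B^{-1/2}\) around \(y_0\) gives \(f(y_0)\le e^{1/2}B/\pi\le B\).

\textbf{Part (ii).} Let \(v\) be the constant vector field that moves \(z_i\) in the direction \(e^{\ii\theta}\). By the convexity of \(\Psi\),
\[
p_sp_{-s}\ge p^2e^{-Bs^2}\prod_{l\ne i}\Big|1-\frac{s^2e^{2\ii\theta}}{(z_i-z_l)^2}\Big|^2.
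\]
The logarithm of the product has nonnegative mean over \(\theta\). By Jensen's inequality, the mean of \(\sqrt{p_sp_{-s}}\) over \(\theta\) is at least \(pe^{-Bs^2/2}\). Lemma \ref{lem:score} and Fatou's lemma show that the mean of \(\E\zeta_v^2\) over \(\theta\) is at most \(B\). This mean equals \(\frac12\E|\nabla_i\log p|^2\).

\textbf{Part (iii).} We adapt the isotropic averaging argument of \cite{Thoma}. Fix the centre, and let \(\mathcal N(r)\) be the number of eigenvalues in the disc of radius \(r\). We claim that for a large constant \(C_1=C_1(b)\),
\begin{equation}\label{eq:crowd}
\Prob\big(\mathcal N(r)\ge m,\ \mathcal N(10r)\le100m\big)\le e^{-m}\qquad\text{if }r\ge n^{-1/2}\text{ and }m\ge C_1nr^2.
\end{equation}
For \(S\subseteq[n]\) with \(|S|=k\ge m\), let \(\mathcal A_S\) be the event that \(\mathcal N(10r)\le100m\) and that the smaller disc contains exactly the \(z_i\) with \(i\in S\). For \(z\in\mathcal A_S\), obtain \(z^\theta\) by adding \(9re^{\ii\theta_i}\) to \(z_i\) for each \(i\in S\), where the angles are independent and uniform.

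Average the terms of \(\log p(z^\theta)\) over the angles. The term \(\Psi\) does not decrease, by convexity. The interaction between a moved and an unmoved point does not decrease, by subharmonicity. For two moved points, the mean logarithm of the distance is at least \(\log(9r)\), whereas the original distance is at most \(2r\). Hence, for large \(C_1\),
\[
\E_\theta\log p(z^\theta)-\log p(z)\ge k(k-1)\log\tfrac92-\tfrac{81}2Br^2k\ge k^2.
\]
By Jensen's inequality, \(p(z)\le e^{-m^2}\E_\theta\,p(z^\theta)\).

The map \(z\mapsto z^\theta\) preserves Lebesgue measure and keeps the moved points in the larger disc. So \(\Prob(\mathcal A_S)\) is at most \(e^{-m^2}\) times the probability that \(\mathcal N(10r)\le100m\) and that the larger disc contains every \(z_i\) with \(i\in S\). A given configuration has this property for at most \(2^{100m}\) sets \(S\). Summing over \(S\) gives \(2^{100m}e^{-m^2}\le e^{-m}\), which is \eqref{eq:crowd}.

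For \(m\ge C_1\), apply \eqref{eq:crowd} with radius \(10^ln^{-1/2}\) and threshold \(100^lm\), for \(l=0,1,\dots\), until the threshold exceeds \(n\). This gives
\[
\Prob\big(\mathcal N(n^{-1/2})\ge m\big)\le\sum_{l\ge0}e^{-100^lm}\le2e^{-m},
\]
and (iii) follows. \qed

\begin{thebibliography}{99}

\bibitem{BS} Z.~D. Bai and J.~W. Silverstein, \emph{Spectral Analysis of Large Dimensional Random Matrices}, 2nd ed., Springer, 2010.

\bibitem{BY} Z.~D. Bai and Y.~Q. Yin, Limiting behavior of the norm of products of random matrices and two problems of Geman--Hwang, \emph{Probab. Theory Related Fields} 73 (1986).

\bibitem{BKMS} J.~Banks, A.~Kulkarni, S.~Mukherjee and N.~Srivastava, Gaussian regularization of the pseudospectrum and Davies' conjecture, \emph{Comm. Pure Appl. Math.} 74 (2021).

\bibitem{BB} G.~Ben Arous and P.~Bourgade, Extreme gaps between eigenvalues of random matrices, \emph{Ann. Probab.} 41 (2013).

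\bibitem{BK} F.~Benaych-Georges and A.~Knowles, Lectures on the local semicircle law for Wigner matrices, arXiv:1601.04055.

\bibitem{Bourgade} P.~Bourgade, Extreme gaps between eigenvalues of Wigner matrices, \emph{J. Eur. Math. Soc.} 24 (2022).

\bibitem{BEYY} P.~Bourgade, L.~Erd\H{o}s, H.-T. Yau and J.~Yin, Fixed energy universality for generalized Wigner matrices, \emph{Comm. Pure Appl. Math.} 69 (2016).

\bibitem{BMP} P.~Bourgade, K.~Mody and M.~Pain, Optimal local law and central limit theorem for \(\beta\)-ensembles, \emph{Comm. Math. Phys.} 390 (2022).

\bibitem{Chen} L.~H.~Y. Chen, Poisson approximation for dependent trials, \emph{Ann. Probab.} 3 (1975).

\bibitem{DNT} P.~Deift, T.~Nanda and C.~Tomei, Ordinary differential equations and the symmetric eigenvalue problem, \emph{SIAM J. Numer. Anal.} 20 (1983).

\bibitem{DT2} P.~Deift and T.~Trogdon, Universality for eigenvalue algorithms on sample covariance matrices, \emph{SIAM J. Numer. Anal.} 55 (2017).

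\bibitem{DT1} P.~Deift and T.~Trogdon, Universality for the Toda algorithm to compute the largest eigenvalue of a random matrix, \emph{Comm. Pure Appl. Math.} 71 (2018).

\bibitem{EL} A.~Edelman and M.~La Croix, The singular values of the GUE (less is more), \emph{Random Matrices Theory Appl.} 4 (2015).

\bibitem{FTW} R.~Feng, G.~Tian and D.~Wei, Small gaps of GOE, \emph{Geom. Funct. Anal.} 29 (2019).

\bibitem{Kostlan} E.~Kostlan, On the spectra of Gaussian matrices, \emph{Linear Algebra Appl.} 162--164 (1992).

\bibitem{MO} A.~Maltsev and M.~Osman, Bulk universality for complex non-Hermitian matrices with independent and identically distributed entries, \emph{Probab. Theory Related Fields}; arXiv:2310.11429.

\bibitem{Mehta} M.~L. Mehta, \emph{Random Matrices}, 3rd ed., Elsevier, 2004.

\bibitem{MP} P.~Mi{\l}o\'s and R.~Peled, Delocalization of two-dimensional random surfaces with hard-core constraints, \emph{Comm. Math. Phys.} 340 (2015).

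\bibitem{Pfister} C.-E. Pfister, On the symmetry of the Gibbs states in two dimensional lattice systems, \emph{Comm. Math. Phys.} 79 (1981).

\bibitem{PDM} C.~W. Pfrang, P.~Deift and G.~Menon, How long does it take to compute the eigenvalues of a random symmetric matrix?, \emph{MSRI Publications} 65 (2014), 411--442.

\bibitem{Symes} W.~W. Symes, The QR algorithm and scattering for the finite nonperiodic Toda lattice, \emph{Phys. D} 4 (1982).

\bibitem{Thoma} E.~Thoma, Overcrowding and separation estimates for the Coulomb gas, \emph{Comm. Pure Appl. Math.} 77 (2024).

\bibitem{Wilkinson} J.~H. Wilkinson, \emph{The Algebraic Eigenvalue Problem}, Clarendon Press, 1965.

\bibitem{Zhang} A.~Zhang, Quantitative gap universality for Wigner matrices, arXiv preprint, 2025.

\bibitem{Zhao} M.~Zhao, Element-wise convergence behavior of subspace iteration, arXiv:2609.21540, 2026.

\end{thebibliography}

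\end{document}
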